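# On Class Overlap, and the Burn-In of Discriminative Estimation in Well-Conditioned Separable Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to estimate the difference of two exponential family parameters to $\ell_\infty$ accuracy $\varepsilon$ when the base measure is unknown. Prasad, Niculescu-Mizil and Ravikumar showed that a separable generative loss has a burn-in of order $\log p$, while their guarantee for $\ell_1$-regularized logistic regression starts at $s^2\log p$ samples, where $s$ is the sparsity. We consider families whose generative loss is well conditioned and separable to second order, with fixed and sufficiently loose constants, and we take $\varepsilon$ below a constant. For these families the minimax sample size is governed by the Chernoff information between the classes. If this information is bounded, $\Theta(\varepsilon^{-2}\log p)$ samples are necessary and sufficient, even for a dense difference, so the generative advantage is only a constant factor. If it is at most $c$, where $c\to\infty$ and $\log(1/\varepsilon)=o(c)$, the answer is $e^{(1+o(1))c}\varepsilon^{-2}\log p$, even for a difference with two nonzero entries.

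## 1 Introduction

Suppose we observe $n$ samples from each of two members $P_{\theta_0},P_{\theta_1}$ of a $p$-dimensional exponential family, and want the differential parameter $\delta^*=\theta_1-\theta_0$. A generative learner knows the base measure, fits both classes and subtracts. A discriminative learner does not know the base measure, and relies on the log-odds being affine with slope $\delta^*$.

Ng and Jordan [13] argued that generative learners reach their asymptotic behavior sooner. Prasad, Niculescu-Mizil and Ravikumar [15] traced this to the *separability* of the loss. In their analysis, a generative loss with dimension-free separability attains the $\ell_\infty$ rate $\sqrt{\log p/n}$ once $n\gtrsim\log p$. Their guarantee for $\ell_1$-regularized logistic regression needs $n\gtrsim s^2\log p$. These are upper bounds, so they leave open how much of the gap is intrinsic to discriminative learning.

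We answer this question for families whose generative loss is separable and well conditioned (Definition 2). The relevant quantity is the Chernoff information $\mathsf C$ between the classes.

- **Overlapping classes.** For bounded $\mathsf C$, one estimator that does not know the base measure attains the rate $\sqrt{\log p/n}$ once $n\gtrsim\log p$. It needs no sparsity, incoherence or independence of features (Theorem 1, Corollary 4).
- **Separated classes.** Near every well-conditioned naive Bayes model, and for small enough $\varepsilon$, we construct separable models on which every discriminative estimator needs a sample size exponential in a relaxed version of $\mathsf C$ (Theorem 2).
- **Matching exponents.** Over second-order separable models with sufficiently loose constants and $\mathsf C\le c$, the two bounds have the same leading exponent $c$ when $\log(1/\varepsilon)=o(c)$ (Corollary 3).

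Our estimator is not penalized logistic regression. Our conditioning assumption is also additional to those of [15].

**Related work.** Direct estimators of differential parameters have been analyzed under sparsity, with sample sizes polynomial in $s$ [9, 10, 15]. Sharper coordinatewise results exist for linear regression. They use Gaussian designs with sparsity of the coefficients or of the precision matrix [1, 8], or designs with independent entries and about $s\log p$ samples [5]. Theorem 1 requires none of this structure.

The difficulty of discriminating between distant classes goes back to Efron [7], and is known as the density chasm [17]. Chehab et al. [4] prove an exponential lower bound on the asymptotic error of one estimator of a normalizing constant. Our bounds hold in finite samples, the lower bound covers all estimators, and the exponents match with only logarithmic dependence on $p$.

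We borrow several ideas. Reweighting two samples towards a common tilt is geometric bridge sampling [12], and our sampling lemma adapts Chatterjee and Diaconis [3]. The optimization combines inexact proximal gradients [6], recursive gradient estimates [14] and a form of dual preconditioning [11]. Perturbing the base measure is the classical route to information bounds for logistic regression [2]. Here the perturbation must also preserve separability.

## 2 Background and Setup

Identify an observation with its sufficient statistic $x\in\mathbb R^p$, $p\ge2$. For a base measure $h$, let
$$P_\theta(dx)=e^{\langle\theta,x\rangle-A(\theta)}h(dx),\qquad \mu(\theta)=\nabla A(\theta).$$
A *model* is a triple $(h,\theta_0,\theta_1)$. We write $P_y=P_{\theta_y}$ for $y\in\{0,1\}$, and $\theta_t=\theta_0+t\delta^*$ for $t\in[0,1]$.

**Generative and discriminative estimators.** A generative estimator may depend on $h$. A discriminative estimator is any function of the two samples that does not depend on $h$. With $h$ unrestricted, the model is exactly logistic regression under case-control sampling [16].

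**Notation.** We write $|||\cdot|||_\infty$ for the maximum absolute row sum and $\mathcal B_\infty(\tau)$ for the $\ell_\infty$ ball of radius $\tau$. Coordinatewise soft-thresholding at $\tau$ is $S_\tau$, so that $\|S_\tau(g)\|_2=\operatorname{dist}_2(g,\mathcal B_\infty(\tau))$.

## 3 Separability and Overlap

**Definition 1** ([15]). For $\alpha>1$, a function $\mathcal L$ is $(\alpha,\beta,\gamma)$-separable around $\theta$ if the remainder
$$R(\Delta;\theta)=\nabla\mathcal L(\theta+\Delta)-\nabla\mathcal L(\theta)-\nabla^2\mathcal L(\theta)\Delta$$
satisfies $\|R(\Delta;\theta)\|_\infty\le\|\Delta\|_\infty^\alpha/\beta$ on $\mathcal B_\infty(\gamma)$.

The generative loss is $A$ minus a linear function, so its separability is that of $A$.

**Definition 2.** A model is *regular* with constants $\Pi=(m,M,\kappa,\alpha,\beta,\gamma)$, where $m,\gamma\le1\le M,\kappa$, if $A$ is finite on $\mathbb R^p$ and:

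- **(R1)** $\nabla^2A\preceq MI$ everywhere, and $\nabla^2A\succeq mI$ within $\ell_\infty$ distance $\gamma$ of the segment $\{\theta_t\}$.
- **(R2)** For all $t\in[0,1]$, $|||\nabla^2A(\theta_t)^{-1}|||_\infty\le\kappa$, and $A$ is $(\alpha,\beta,\gamma)$-separable around $\theta_t$.

Examples include Gaussians $N(\Sigma\theta_y,\Sigma)$ with $\|\Sigma\|_{\rm op}$ and $|||\Sigma^{-1}|||_\infty$ bounded, and binary naive Bayes with bounded natural parameters.

Throughout, $K$ denotes a constant depending only on $\Pi$, whose value may change between occurrences. We set
$$\varepsilon_0=\min\{\gamma/2,\ (\beta/2\kappa)^{1/(\alpha-1)}\}.$$
By (R1), under every $P_\theta$ the variable $\langle u,x-\mu(\theta)\rangle$ is sub-Gaussian with variance proxy $M\|u\|_2^2$.

Tilt the two classes towards each other, and consider the gap between their means:
$$G_t(\delta)=\mu(\theta_0+t\delta)-\mu(\theta_1-(1-t)\delta).$$
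This gap vanishes at $\delta^*$ and can be estimated by reweighting, without knowing $h$. It also inherits the separability of the generative loss.

**Lemma 1.** *In a regular model, let $t\in[0,1]$, $\varepsilon\le\varepsilon_0$ and $\|v\|_\infty\le\varepsilon/(2\kappa)$. Then $G_t(\delta)=v$ has a unique solution $\delta$, and $\|\delta-\delta^*\|_\infty\le\varepsilon$. If $\|G_t(\delta')-v\|_2\le m\gamma/4$, then $\|\delta'-\delta\|_2\le\|G_t(\delta')-v\|_2/m$.*

Taking $t=0$ and $t=1$ recovers the generative guarantee of [15]: $K\varepsilon^{-2}\log p$ samples suffice, however far apart the classes are.

### 3.1 Overlap

Let $\psi_y(a)=A(\theta_y+a)-A(\theta_y)$, and let $I_y$ be its convex conjugate. Then
$$D_y(a):=\mathrm{KL}(P_{\theta_y+a}\,\|\,P_y)=\langle a,\nabla\psi_y(a)\rangle-\psi_y(a)=I_y(\mu(\theta_y+a)).$$

**Definition 3.** The Chernoff information and its relaxation at scale $\lambda$ are
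$$\mathsf C=\max_{t\in[0,1]}\{(1-t)A(\theta_0)+tA(\theta_1)-A(\theta_t)\},$$
$$\mathsf C_\lambda=\min_{\|\nu_0-\nu_1\|_\infty\le\lambda}\max\{I_0(\nu_0),I_1(\nu_1)\}.$$

For isotropic Gaussians, $\mathsf C=\|\delta^*\|_2^2/8$ and $\mathsf C_\lambda=\|S_\lambda(\delta^*)\|_2^2/8$. In general (R1) gives $\mathsf C\le M\|\delta^*\|_2^2/8$.

**Lemma 2.** *Under (R1), for every $\lambda>0$:*

*(a) $\mathsf C-\lambda\|\delta^*\|_1/4\le\mathsf C_\lambda\le\mathsf C$.*

*(b) There are $v$ with $\|v\|_1=1$ and $z\in\mathbb R$ such that $P_0(\langle v,x\rangle\ge z)$ and $P_1(\langle v,x\rangle\le z+\lambda)$ are both at most $e^{1-\mathsf C_\lambda}$.*

## 4 $\ell_\infty$-rates of Discriminative Estimation

### 4.1 Upper Bound

For $c\ge1$ and $\varepsilon\le1$, write
$$\Gamma(c,\varepsilon)=\sqrt{c\,\min\{c,\log(ec/\varepsilon)\}}.$$

**Theorem 1.** *Let $c\ge1$, $0<\varepsilon\le\varepsilon_0$ and $\lambda=\varepsilon/(16\kappa)$. There is a discriminative estimator $\hat\delta$, depending only on $(\Pi,c,\varepsilon)$, with the following property. If*
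$$n\ \ge\ K\,e^{c+K\Gamma(c,\varepsilon)}\,\frac{\log p}{\varepsilon^2},$$
*then $\|\hat\delta-\delta^*\|_\infty\le\varepsilon$ with probability at least $1-1/p$ in every regular model with $\mathsf C_\lambda\le c$. In particular, this holds whenever $\mathsf C\le c$.*

The estimator has two stages. The first finds nearly coincident tilts of the two classes, each within divergence about $c$ of its own class. The second closes the remaining gap.

In the second stage, sampling noise is small in $\ell_\infty$ but may be huge in $\ell_2$. We absorb it into a slowly increasing threshold. The part of the gap above the threshold then contracts in $\ell_2$, with no dependence on dimension or sparsity.

### 4.2 Lower Bound

A *naive Bayes* model is one in which $h$ is a product measure.

**Theorem 2.** *Let $(h,\theta_0,\theta_1)$ be a naive Bayes model satisfying (R1). There are constants $K$ and $\Pi'$, with $\alpha=2$ and depending only on $(m,M,\gamma)$, such that the following holds. Let $\lambda\in(0,1]$, let $\mathcal J$ be a set of at least two coordinates, and let $T\ge1$ satisfy*
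$$P_1(|x_j-\mu_j(\theta_1)|>T)\le e^{-2\mathsf C_\lambda}\qquad(j\in\mathcal J).$$
*For every $0<\varepsilon\le\lambda^3/(KT)$ there are models $(h^j,\theta_0,\theta_1+3\varepsilon e_j)$, $j\in\mathcal J$, such that:*

*(a) These models and the original one are regular with constants $\Pi'$. The $j$th has Chernoff information at most $\mathsf C+1+3M\varepsilon|\delta_j^*|$.*

*(b) If*
$$n\ \le\ e^{\mathsf C_\lambda}\,\frac{\log|\mathcal J|}{KT^2\varepsilon^2},$$
*then every discriminative estimator has $\ell_\infty$ error greater than $\varepsilon$ with probability at least $1/3$ in one of these $|\mathcal J|+1$ models.*

For bounded features, $T$ is a constant. One can always take $T=K\sqrt{1+\mathsf C_\lambda}$. By part (a), a generative learner solves each of these problems from $K\varepsilon^{-2}\log p$ samples. The measures $h^j$ need not be products, so the bound does not apply to a learner that is promised independent features.

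### 4.3 The Minimax Sample Size

Let $n^*(p,c,\varepsilon)$ be the least $n$ for which some discriminative estimator has $\ell_\infty$ error at most $\varepsilon$, with probability at least $3/4$, in every regular model with $\mathsf C\le c$.

**Corollary 3.** *Fix $\Pi$ with $\alpha=2$, with $M,\kappa$ above and $m,\beta,\gamma$ below suitable absolute constants. For $p\ge4$, $c\ge1$ and $0<\varepsilon\le1/K$,*
$$\frac{e^{c-\sqrt c}}{K}\,\frac{\log p}{\varepsilon^2}\ \le\ n^*(p,c,\varepsilon)\ \le\ K\,e^{c+K\Gamma(c,\varepsilon)}\,\frac{\log p}{\varepsilon^2}.$$
*The lower bound holds already for $\|\delta^*\|_0\le2$. Hence $n^*\asymp\varepsilon^{-2}\log p$ for bounded $c$. If $c\to\infty$ and $\log(1/\varepsilon)=o(c)$, then $n^*=e^{(1+o(1))c}\varepsilon^{-2}\log p$, uniformly in $p$.*

## 5 Consequences for Sparse Differential Parameters

We first consider classes that overlap.

**Corollary 4.** *Fix $\Pi$ and $c$. There is $K'=K'(\Pi,c)$ such that, for $n\ge K'^2\varepsilon_0^{-2}\log p$, the estimator of Theorem 1 with $\varepsilon=K'\sqrt{\log p/n}$ satisfies*
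$$\|\hat\delta-\delta^*\|_\infty\le\varepsilon,\qquad \|S_\varepsilon(\hat\delta)-\delta^*\|_2\le2\varepsilon\sqrt{\|\delta^*\|_0}$$
*with probability at least $1-1/p$, in every regular model with $\mathsf C\le c$.*

For isotropic Gaussians whose means are a bounded distance apart, the discriminative burn-in thus drops from $s^2\log p$ to $\log p$. The situation reverses when the nonzero entries have fixed size.

**Corollary 5.** *In each case below, every discriminative estimator that is $\varepsilon$-accurate with probability $3/4$ on the stated model and its perturbations from Theorem 2 needs the stated sample size. Here $K$ is absolute and $s\ge1$.*

*(a) For naive Bayes on $\{\pm1\}^p$, where $\theta_1=-\theta_0$ has $s$ entries equal to $1/2$ and the rest zero, with $\lambda\in(0,1]$ and $\varepsilon\le\lambda^3/K$:*
$$n\ge e^{s(\log\cosh(1/2)-\lambda/4)}\,\frac{\log p}{K\varepsilon^2}.$$

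*(b) For isotropic Gaussians, where $\delta^*$ has $s$ entries equal to $1$ and the rest zero, with $\varepsilon\le1/(Ks^2)$:*
$$n\ge e^{s/8-2\sqrt s}\,\frac{\log p}{K\varepsilon^2}.$$

By (a) with $\lambda=1/4$, no bound of the form $\mathrm{poly}(s)\log p$ can hold over regular models, even at fixed accuracy. This does not contradict [15], whose $s^2\log p$ treats the inverse Hessian of the *logistic* loss as bounded.

## 6 Conclusion

In well-conditioned separable families, the minimax cost of not knowing the base measure is determined by the overlap of the classes. It is a constant factor for bounded Chernoff information, and $e^{(1+o(1))c}$ in the regime of Corollary 3.

Two questions remain open. Our exponents need not match when $c\to\infty$ and $\log(1/\varepsilon)$ is at least of order $c$. Also, (R1) excludes families with heavy-tailed sufficient statistics, including Gaussian graphical models parameterized by their precision matrices.

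## A Proof of Lemma 1

*Proof.* We use the fixed point argument of [15, Theorem 1]. Put $H=\nabla^2A(\theta_t)$. Then
$$G_t(\delta^*+e)=He+\tilde R(e),\qquad \tilde R(e)=R(te;\theta_t)-R(-(1-t)e;\theta_t).$$
For $e\in\mathcal B_\infty(\varepsilon)$,
$$\|\tilde R(e)\|_\infty\le(t^\alpha+(1-t)^\alpha)\,\varepsilon^\alpha/\beta\le\varepsilon/(2\kappa).$$
So $e\mapsto H^{-1}(v-\tilde R(e))$ maps $\mathcal B_\infty(\varepsilon)$ into itself, and Brouwer's theorem gives a solution.

The Jacobian of $G_t$ is
$$t\nabla^2A(\theta_0+t\delta)+(1-t)\nabla^2A(\theta_1-(1-t)\delta).\tag{1}$$
It is positive definite everywhere, because the $P_\theta$ have the same null sets. This gives uniqueness. It is also at most $MI$ everywhere, and at least $mI$ on $\delta^*+\mathcal B_\infty(\gamma)$.

That set contains the Euclidean ball of radius $\gamma/2$ around the solution $\delta$. Integrating (1) from $\delta$ to $\delta'$ gives
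$$\|G_t(\delta')-v\|_2\ge m\min\{\|\delta'-\delta\|_2,\gamma/2\},$$
which proves the last claim. $\square$

## B Proof of Lemma 2

*Proof.* Since $\psi_y$ is $M$-smooth, $I_y$ is closed and $(1/M)$-strongly convex, with minimum zero. Its sublevel sets are therefore compact, and the minimum defining $\mathsf C_\lambda$ is attained.

(a) Assume $\delta^*\ne0$, and let $t\in(0,1)$ attain $\mathsf C$. Stationarity gives $\langle\delta^*,\mu(\theta_t)\rangle=A(\theta_1)-A(\theta_0)$. Hence $I_0(\mu(\theta_t))=I_1(\mu(\theta_t))=\mathsf C$, and $\mathsf C_\lambda\le\mathsf C$. Fenchel's inequality at $t\delta^*$ and $-(1-t)\delta^*$ gives
$$(1-t)I_0(\nu_0)+tI_1(\nu_1)\ge\mathsf C+t(1-t)\langle\delta^*,\nu_0-\nu_1\rangle,$$
which proves the other bound.

(b) We may assume $c:=\mathsf C_\lambda-1>0$. The compact convex sets $\mathcal K_y=\{I_y\le c\}$ are at $\ell_\infty$ distance greater than $\lambda$. So there are $v$ with $\|v\|_1=1$ and $z$ such that
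$$\max_{\mathcal K_0}\langle v,\cdot\rangle<z,\qquad z+\lambda<\min_{\mathcal K_1}\langle v,\cdot\rangle.$$
For every $u>0$, $P_0(\langle v,x\rangle\ge z)\le e^{\psi_0(uv)-uz}$.

If $D_0(uv)=c$ for some $u$, then $\nabla\psi_0(uv)\in\mathcal K_0$, and this bound is at most $e^{-D_0(uv)}=e^{-c}$. Otherwise $\nabla\psi_0(uv)\in\mathcal K_0$ for all $u$, and the bound tends to zero as $u\to\infty$. The argument for $P_1$ is symmetric. $\square$

## C Proof of Theorem 1

The proof has three steps:

- Estimating tilted means and their increments by reweighting (Lemma 3).
- Finding two nearly coincident tilts that the samples can reach (Lemmas 4–6).
- Closing the remaining gap by a thresholded iteration.

Every estimate uses fresh samples, so we may condition on the past. Set
$$L=\sqrt{2c/m},\qquad r=m\gamma/8.$$

### C.1 Reweighting

Call $a$ *accessible* for class $y$ if it lies within Euclidean distance $1$ of some $a'$ with $\|a'\|_2\le L$ and $D_y(a')\le c+1$. Since $\nabla D_y(a)=\nabla^2\psi_y(a)\,a$, an accessible $a$ satisfies
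$$\|a\|_2\le K\sqrt c,\qquad D_y(a)\le c+K\sqrt c.$$

Given a block $x^{(1)},\dots,x^{(N)}$ from $P_y$, let $q_i\propto e^{\langle a,x^{(i)}\rangle}$ sum to one, and define
$$\hat\mu(a)=\sum_iq_ix^{(i)},\qquad\hat D(a)=\sum_iq_i\log(Nq_i).$$

**Lemma 3.** *Let $a$ be accessible, $\|b\|_2\le1$, $\omega\in(0,1]$, and*
$$N\ge N(\omega):=K\omega^{-2}\exp\Big(c+K\sqrt{c\min\{c,\log(e/\omega)\}}\Big).$$
*For each coordinate $j$, each of the following has probability at least $0.95$:*

1. $|\hat\mu_j(a)-\mu_j(\theta_y+a)|\le\omega$.
2. $|\hat D(a)-D_y(a)|\le\omega\sqrt c$.
3. $|\hat\mu_j(a+b)-\hat\mu_j(a)-\mu_j(\theta_y+a+b)+\mu_j(\theta_y+a)|\le\omega\|b\|_2$.

*Proof.* Let $Q=P_{\theta_y+a}$ and $w=dQ/dP_y$. Write $\mathbb P_N$ for the block average and $\hat Qf=\mathbb P_N[wf]/\mathbb P_Nw$. Suppose $\|f\|_{L^4(Q)}\le1$. Truncating $w$ at level $\Lambda$ gives
$$\mathbb E|\mathbb P_N[wf]-Qf|\le\sqrt{\Lambda/N}+2\,Q(w>\Lambda)^{1/2}.$$
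Under $Q$, $\log w$ has mean $D_y(a)$ and variance proxy $M\|a\|_2^2\le Kc$. Thus, for $\eta\in(0,1)$, the choice $\log\Lambda=D_y(a)+K\sqrt{c\log(1/\eta)}$ makes $Q(w>\Lambda)\le\eta^2$. Without truncation, the same expectation is at most
$$\big((Qw^2)^{1/2}/N\big)^{1/2}\le(e^{c+Kc}/N)^{1/2}.$$

Use the better of these two bounds, and apply Markov's inequality to a centered $f$ and to the constant $1$. For $\omega'=\omega/K_1$, with any fixed large $K_1$ and a correspondingly large constant in $N(\omega)$, we obtain
$$|\mathbb P_Nw-1|\le\omega',\qquad|\hat Qf-Qf|\le\omega'\|f-Qf\|_{L^4(Q)}\tag{2}$$
with probability at least $0.99$ for each fixed $f$.

Taking $f=x_j$ proves item 1. Since $\hat D(a)=\hat Q\log w-\log\mathbb P_Nw$, taking $f=\log w$ proves item 2.

For item 3, put $\bar x_j=x_j-\mu_j(\theta_y+a)$ and $w_b=dP_{\theta_y+a+b}/dQ$. The variable $\log w_b$ equals $\langle b,x-\mu(\theta_y+a)\rangle$ minus a constant in $[0,M\|b\|_2^2/2]$. Hence $\|w_b-1\|_{L^8(Q)}\le K\|b\|_2$. Define
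$$U=\hat Q\bar x_j,\qquad V=\hat Q[w_b-1],\qquad W=\hat Q[\bar x_j(w_b-1)].$$
The true increment is $\Delta=Q[\bar x_j(w_b-1)]$, with $|\Delta|\le M\|b\|_2$. The empirical increment is $(W-UV)/(1+V)$.

Three applications of (2) give $|U|\le K\omega'$ and $|V|,|W-\Delta|\le K\omega'\|b\|_2$. The error, which equals $(W-\Delta-UV-\Delta V)/(1+V)$, is therefore at most $\omega\|b\|_2$ for large $K_1$. $\square$

We always take coordinatewise medians over an odd number $J$ of blocks. If each block lands in a target interval with probability at least $0.9$, Hoeffding's inequality shows that the median misses it with probability at most $e^{-J/4}$.

### C.2 Finding Nearly Coincident Tilts

Define
$$\tilde\psi_y(a)=\max_{I_y(\nu)\le c}\{\langle a,\nu\rangle-I_y(\nu)\},\qquad\sigma_y(a)=\max\{\sigma\in[0,1]:D_y(\sigma a)\le c\}.$$
As the conjugate of a $(1/M)$-strongly convex function, $\tilde\psi_y$ is convex and $M$-smooth, and its gradient is the maximizer. We claim that
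$$\nabla\tilde\psi_y(a)=\mu(\theta_y+\sigma_y(a)a).\tag{3}$$
If $\sigma:=\sigma_y(a)=1$, the unconstrained maximizer is feasible. If $\sigma<1$, then $D_y(\sigma a)=c$, and every feasible $\nu$ satisfies
$$\sigma\{\langle a,\nu\rangle-I_y(\nu)\}\le\psi_y(\sigma a)+(1-\sigma)c,$$
with equality at the point in (3). This proves the claim.

Let
$$F(a)=\tilde\psi_0(a)+\tilde\psi_1(-a),\qquad\Psi(a)=F(a)+2\lambda\|a\|_1.$$
Writing $\sigma_0=\sigma_0(a)$ and $\sigma_1=\sigma_1(-a)$, we have
$$\nabla F(a)=G_t(\delta)\quad\text{for}\quad t=\frac{\sigma_0}{\sigma_0+\sigma_1},\quad\delta=(\sigma_0+\sigma_1)a.\tag{4}$$

**Lemma 4.** *$\Psi$ has a minimizer $a^\circ$ in $\mathcal D=\{a:\|a\|_1\le2c/\lambda,\ \|a\|_2\le L\}$.*

*Proof.* Let $\nu_0,\nu_1$ attain $\mathsf C_\lambda\le c$. Then $F(a)\ge\langle a,\nu_0-\nu_1\rangle-2c$, so $\Psi(a)\ge\lambda\|a\|_1-2c$. Since $\Psi(0)=0$, a minimizer $a^\circ$ exists and obeys the $\ell_1$ bound. Optimality gives
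$$\|\nabla F(a^\circ)\|_\infty\le2\lambda,\qquad\langle a^\circ,\nabla F(a^\circ)\rangle=-2\lambda\|a^\circ\|_1.$$

Suppose that $\sigma_0,\sigma_1<1$ at $a^\circ$. Then both maximizers have $I_y=c$. Comparing them with the feasible points $\nu_0,\nu_1$ gives
$$\langle a^\circ,\nabla F(a^\circ)\rangle\ge\langle a^\circ,\nu_0-\nu_1\rangle\ge-\lambda\|a^\circ\|_1.$$
This forces $a^\circ=0$, which contradicts $\sigma_0<1$.

By symmetry we may therefore assume $\sigma_0=1$, so that $a^\circ=t\delta$ in (4). Lemma 1 gives $\|\delta-\delta^*\|_\infty\le\gamma$. Hence $\theta_0+ua^\circ$ is within $\gamma$ of $\theta_{ut}$ for $u\in[0,1]$, and
$$c\ge D_0(a^\circ)=\int_0^1u\,\langle a^\circ,\nabla^2A(\theta_0+ua^\circ)a^\circ\rangle\,du\ge\frac m2\|a^\circ\|_2^2.\qquad\square$$

**Lemma 5.** *Let $\|a\|_2\le L$ and $\eta\in(0,1]$. From $J$ blocks of size $N(\eta/(2\sqrt c))$ one can compute $\hat\sigma\in(0,1]$ such that, with probability at least $1-e^{-J/4}$,*
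$$D_y(\hat\sigma a)\le c+1,\qquad\|\mu(\theta_y+\hat\sigma a)-\nabla\tilde\psi_y(a)\|_2\le\sqrt{2M\eta}.$$

*Proof.* Both $d(\sigma)=D_y(\sigma a)$ and $\hat D(\sigma a)$ are continuous, nondecreasing for $\sigma\ge0$, and zero at $0$. In each block take the largest $\sigma\in[0,1]$ with $\hat D(\sigma a)\le c$, and let $\hat\sigma$ be the median. Put $d^*=d(\sigma_y(a))=\min\{c,d(1)\}$.

If $d(1)>d^*+\eta$, then $d^*=c$ and there is $\sigma_+$ with $d(\sigma_+)=c+\eta$. By Lemma 3, a block's value is below $\sigma_+$ with probability at least $0.95$. If $d^*>\eta$, there is $\sigma_-$ with $d(\sigma_-)=d^*-\eta$, and a block's value is at least $\sigma_-$ with probability at least $0.95$. In the remaining cases the corresponding one-sided bound on $d$ is automatic. Thus $|d(\hat\sigma)-d^*|\le\eta$ with the stated probability.

Write $\nu_\sigma=\mu(\theta_y+\sigma a)$. For $\sigma\ge\sigma'\ge0$, strong convexity of $I_y$ gives
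$$d(\sigma)-d(\sigma')\ge\sigma'\langle a,\nu_\sigma-\nu_{\sigma'}\rangle+\frac{\|\nu_\sigma-\nu_{\sigma'}\|_2^2}{2M}.$$
The inner product is nonnegative by convexity of $A$. Together with (3), this proves the second bound. $\square$

**Lemma 6.** *Using $Ke^{c+K\Gamma(c,\varepsilon)}\varepsilon^{-2}\log p$ samples per class, one can compute $t\in(0,1)$ and $\delta_0$ such that, with probability at least $1-1/(2p)$:*

- *$\|t\delta_0\|_2\le L$ and $\|(1-t)\delta_0\|_2\le L$;*
- *$D_0(t\delta_0)\le c+1$ and $D_1(-(1-t)\delta_0)\le c+1$;*
- *$\operatorname{dist}_2(G_t(\delta_0),\mathcal B_\infty(2\lambda))\le r$.*

*Proof.* Let $\xi=r^2/(32M)$, $\omega=\lambda\xi/(16c)$ and $\eta=1/(Kc)$, with $K$ large.

At a point $a\in\mathcal D$, apply Lemma 5 to $a$ in class $0$ and to $-a$ in class $1$. Both resulting tilts are accessible. Estimate their means to $\ell_\infty$ accuracy $\omega$ by Lemma 3, and subtract. The result $\hat g$ differs from $\nabla F(a)$ by a vector of $\ell_2$ norm at most $2\sqrt{2M\eta}$, plus a vector of $\ell_\infty$ norm at most $2\omega$. So for all $u,u'\in\mathcal D$,
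$$|\langle\hat g-\nabla F(a),u-u'\rangle|\le4L\sqrt{2M\eta}+8c\omega/\lambda\le\xi.\tag{5}$$

Start at $a_0=0$, let $\hat g_k$ be this estimate at $a_k$, and set
$$a_{k+1}=\operatorname*{argmin}_{u\in\mathcal D}\ \langle\hat g_k,u\rangle+M\|u-a_k\|_2^2+2\lambda\|u\|_1.$$
Convexity and $2M$-smoothness of $F$, together with (5), give
$$F(a_{k+1})\le F(a^\circ)+\xi+\langle\hat g_k,a_{k+1}-a^\circ\rangle+M\|a_{k+1}-a_k\|_2^2.$$
The subproblem is $2M$-strongly convex and $a^\circ$ is feasible for it. Hence
$$\Psi(a_{k+1})-\Psi(a^\circ)\le\xi+M\|a_k-a^\circ\|_2^2-M\|a_{k+1}-a^\circ\|_2^2.$$

The average $\bar a$ of $a_1,\dots,a_{\lceil ML^2/\xi\rceil}$ therefore satisfies $\Psi(\bar a)-\Psi(a^\circ)\le2\xi$. By smoothness, and because $-\nabla F(a^\circ)\in2\lambda\,\partial\|a^\circ\|_1$,
$$\|\nabla F(\bar a)-\nabla F(a^\circ)\|_2^2\le4M\{F(\bar a)-F(a^\circ)-\langle\nabla F(a^\circ),\bar a-a^\circ\rangle\}\le8M\xi=r^2/4.$$

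Apply Lemma 5 once more, at $\bar a$ and $-\bar a$, and put
$$t=\hat\sigma_0/(\hat\sigma_0+\hat\sigma_1),\qquad\delta_0=(\hat\sigma_0+\hat\sigma_1)\bar a.$$
The first two conclusions are immediate. The third follows from $\nabla F(a^\circ)\in\mathcal B_\infty(2\lambda)$ and
$$\|G_t(\delta_0)-\nabla F(a^\circ)\|_2\le r/2+2\sqrt{2M\eta}\le r.$$

There are at most $Kc$ rounds. Taking $J\asymp\log(pc)$ blocks per estimate, with a large enough constant, makes the total failure probability at most $1/(2p)$. Every accuracy parameter is at least $\lambda/(Kc^{3/2})$. Powers of $c$ are absorbed in $e^{K\Gamma}$ because $\Gamma\ge\sqrt c$, which gives the sample bound. $\square$

### C.3 Closing the Gap

Fix $t$ and $\delta_0$ from Lemma 6, and write $G=G_t$. Set
$$\rho=1-\frac m{2M},\qquad\zeta_k=(1-\sqrt\rho)\rho^{k/2}\lambda,\qquad\text{so that}\quad\sum_{k\ge0}\zeta_k=\lambda.$$
Let $g_0$ estimate $G(\delta_0)$ to $\ell_\infty$ accuracy $\lambda$, and let $\tau_0=3\lambda$. Iterate
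$$u_k=S_{\tau_k}(g_k),\qquad\delta_{k+1}=\delta_k-u_k/M,\qquad g_{k+1}=g_k+\hat d_k,\qquad\tau_{k+1}=\tau_k+\zeta_k.$$
Here $\hat d_k$ estimates $G(\delta_{k+1})-G(\delta_k)$ by item 3 of Lemma 3, applied in each class with $\omega_k=\zeta_k/(2\rho^k)$. Stop at the first $k^*$ with $\rho^{k^*}\le\lambda$, and output $\hat\delta=\delta_{k^*}$. For $k<k^*$ we have $\lambda/K\le\omega_k\le1$.

**Contraction.** We show by induction that $\|u_k\|_2\le r\rho^k$, provided the estimates succeed. The case $k=0$ follows from Lemma 6. Suppose the bound holds up to $k$. Then
$$\|\delta_i-\delta_0\|_2\le\frac r{M(1-\rho)}=\frac\gamma4\qquad(i\le k+1).$$
So the tilts $t\delta_k$ and $-(1-t)\delta_k$ are accessible, and their increments have norm at most $\rho^k$. Lemma 3 therefore gives
$$\|\hat d_k-G(\delta_{k+1})+G(\delta_k)\|_\infty\le\zeta_k.$$

By Lemmas 6 and 1, $\delta_0$ is within Euclidean distance $r/m=\gamma/8$ of a point of $\delta^*+\mathcal B_\infty(\gamma/2)$. Thus $\delta_k$ and $\delta_{k+1}$ lie in $\delta^*+\mathcal B_\infty(\gamma)$. By (1),
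$$G(\delta_{k+1})-G(\delta_k)=-H_ku_k/M\quad\text{with}\quad mI\preceq H_k\preceq MI.$$
Since $g_k-u_k\in\mathcal B_\infty(\tau_k)$, it follows that
$$g_{k+1}-(I-H_k/M)u_k\in\mathcal B_\infty(\tau_k+\zeta_k)=\mathcal B_\infty(\tau_{k+1}).$$
Therefore $\|u_{k+1}\|_2\le\|(I-H_k/M)u_k\|_2\le\rho\|u_k\|_2$, which completes the induction.

**Accuracy.** Throughout, $\tau_k\le4\lambda$ and $\|g_k-G(\delta_k)\|_\infty\le2\lambda$. Hence
$$\|G(\hat\delta)\|_\infty\le2\lambda+4\lambda+r\lambda\le8\lambda=\varepsilon/(2\kappa).$$
Lemma 1 gives $\|\hat\delta-\delta^*\|_\infty\le\varepsilon$.

**Sample size.** Use $J_k\asymp\log p+k$ blocks in round $k$, and $J_0$ blocks for $g_0$, with a large enough constant. A union bound over coordinates, classes and rounds bounds the failure probability by $1/(2p)$. Since $\omega_k^{-2}\le K\lambda^{-2}\rho^k$, this stage uses at most
$$Ke^{c+K\Gamma}\lambda^{-2}\sum_{k\ge0}\rho^k(\log p+k)\le Ke^{c+K\Gamma}\varepsilon^{-2}\log p$$
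samples per class. $\square$

## D Proof of Theorem 2

The proof has three steps:

- Changing the base measure across a slab that separates the classes.
- Checking that the new family is regular.
- Showing that the samples rarely reveal the change.

**Construction.** Take $v$ and $z$ from Lemma 2(b). Fix a smooth nondecreasing $\chi_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and put
$$\chi(x)=\chi_0\big((\langle v,x\rangle-z)/\lambda\big).$$
Choose a smooth $g$ with $g(u)=u$ for $|u|\le T$, and with $ug(u)\ge0$, $|g(u)|\le\min\{|u|,2T\}$ and $|g'|\le1$ everywhere.

For $j\in\mathcal J$, write $\bar x_j=x_j-\mu_j(\theta_1)$ and $\varepsilon'=3\varepsilon$, and define
$$f(x)=\exp\{-\varepsilon'g(\bar x_j)\chi(x)\},\qquad h^j=fh.$$
The new log-partition function is $A^j=A+\log\Phi$, where $\Phi(\theta)=\mathbb E_\theta f$. We have $|\log f|\le2\varepsilon'T\le1$.

**Regularity.** Write $A(\theta)=\sum_kA_k(\theta^{(k)})$, where $\theta^{(k)}$ is the $k$th coordinate of $\theta$. Sub-Gaussianity gives $|A_k'''|\le K$ everywhere.

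Consider a partial derivative $\partial\Phi$ of order $1$, $2$ or $3$, and let $S$ be the set of coordinates it involves. By independence,
$$\partial\Phi=\mathbb E_\theta\Big[f\prod_{k\in S}q_k(x_k)\Big].$$
With $\tilde x_k=x_k-\mu_k(\theta)$, each $q_k$ is one of
$$\tilde x_k,\qquad\tilde x_k^2-A_k'',\qquad\tilde x_k^3-3A_k''\tilde x_k-A_k'''.$$
These have mean zero and satisfy $\mathbb E_\theta|\tilde x_kq_k|\le K$.

Any term that does not depend on some $x_k$, $k\in S$, contributes zero to the expectation. We may therefore replace $f$ by its mixed difference over $S$, taken between $x_k$ and $\mu_k(\theta)$. This gives
$$|\partial\Phi|\le K\sup_x|\partial_Sf(x)|,$$
where $\partial_S$ differentiates once in each $x_k$ with $k\in S$.

Let $b_k=\mathbf 1\{k=j\}+|v_k|/\lambda$. The chain rule gives $|\partial_Sf|\le K\varepsilon T\prod_{k\in S}b_k$, and we have $\sum_kb_k\le2/\lambda$. So, uniformly in $\theta$, the absolute values of *all* partial derivatives of $\Phi$ of orders one to three sum to at most $K\varepsilon T/\lambda^3$. Since $\Phi\in[1/e,e]$, the same holds for $\log\Phi$. By the assumption on $\varepsilon$, we may take this sum to be at most $m/2$, and $\varepsilon'\le\gamma/2$.

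The $\gamma/2$-neighborhood of the new segment lies in the $\gamma$-neighborhood of the old one. There $\nabla^2A$ is diagonal with entries at least $m$. It follows that on this set
$$\nabla^2A^j\succeq(m/2)I,\qquad|||(\nabla^2A^j)^{-1}|||_\infty\le2/m.$$
Also $\nabla^2A^j\preceq2MI$ everywhere. The third derivative bounds give $\|R(\Delta;\theta)\|_\infty\le K\|\Delta\|_\infty^2$ for both $A$ and $A^j$. All the models are thus regular with
$$\Pi'=(m/2,\ 2M,\ 2/m,\ 2,\ 1/K,\ \gamma/2).$$

To bound the new Chernoff information, use $|A^j-A|\le2\varepsilon'T$ together with
$$A(\theta_1+\varepsilon'e_j)\le A(\theta_1)+\varepsilon'\mu_j(\theta_1)+M\varepsilon'^2/2,$$
$$A(\theta_t+t\varepsilon'e_j)\ge A(\theta_t)+t\varepsilon'\mu_j(\theta_t).$$
By independence, $|\mu_j(\theta_1)-\mu_j(\theta_t)|\le M|\delta_j^*|$. The new Chernoff information is therefore at most $\mathsf C+4\varepsilon'T+M\varepsilon'^2/2+M\varepsilon'|\delta_j^*|$. This proves (a).

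**Indistinguishability.** The new classes are $P_y^j\propto e^{Z_y}P_y$, where
$$Z_0=-\varepsilon'g(\bar x_j)\chi(x),\qquad Z_1=\varepsilon'\{\bar x_j-g(\bar x_j)\chi(x)\}.$$
We have $|Z_0|\le2\varepsilon'T$ and $|Z_1|\le\varepsilon'|\bar x_j|$, so Jensen's inequality gives $\mathbb E_ye^{Z_y}\ge1/K$. Bounding the KL divergence by the chi-square divergence,
$$\mathrm{KL}(P_y^j\|P_y)\le\frac{\mathbb E_y(e^{Z_y}-1)^2}{(\mathbb E_ye^{Z_y})^2}\le K\,\mathbb E_y\big[Z_y^2e^{2|Z_y|}\big].$$

The variable $Z_0$ vanishes unless $\langle v,x\rangle>z$. On $\{|\bar x_j|\le T\}$, the variable $Z_1$ vanishes unless $\langle v,x\rangle<z+\lambda$. By Lemma 2(b), these two parts contribute at most $K\varepsilon^2T^2e^{-\mathsf C_\lambda}$. On $\{|\bar x_j|>T\}$, Cauchy–Schwarz and sub-Gaussianity bound the contribution of $Z_1$ by $K\varepsilon^2e^{-\mathsf C_\lambda}$.

The full sample under the $j$th model thus has divergence at most $Kn\varepsilon^2T^2e^{-\mathsf C_\lambda}$ from the sample under the original model. For $n$ as in (b), this is at most $(\log|\mathcal J|)/100$.

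We use the following case of [18, Theorem 2.5]. Suppose $N\ge2$ alternatives each have divergence at most $(\log N)/100$ from a reference, and all $N+1$ parameters are $2d$-separated. Then every estimator errs by at least $d$ with probability at least $1/3$ under one of these hypotheses. Our differential parameters are $3\varepsilon$-separated in $\ell_\infty$, which proves (b). $\square$

## E Proof of Corollary 3

*Proof.* The upper bound is Theorem 1. For the lower bound, let $h$ be the product of a standard Gaussian in coordinate $1$ and uniform signs in the other coordinates. Take $\theta_0=0$ and $\theta_1=\sqrt{8(c-1)}\,e_1$.

Then (R1) holds with $M=\gamma=1$ and $m=\cosh^{-2}(1)$. Moreover $\mathsf C=c-1$, and Lemma 2(a) gives $\mathsf C_1\ge c-1-\sqrt c$.

Apply Theorem 2 with $\lambda=T=1$ and $\mathcal J=\{2,\dots,p\}$. All the resulting models are regular with absolute constants, have Chernoff information at most $c$, and have at most two nonzero differential entries. This gives the lower bound.

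Finally, $\Gamma\le c$ always, and $\Gamma=o(c)$ when $c\to\infty$ and $\log(1/\varepsilon)=o(c)$. $\square$

## F Proof of Corollary 4

*Proof.* Assume $c\ge1$ without loss of generality. Since $\Gamma\le c$, Theorem 1 applies with $K'^2=Ke^{c+Kc}$. On its success event, $S_\varepsilon(\hat\delta)$ vanishes off the support of $\delta^*$ and has error at most $2\varepsilon$ in each coordinate on it. This is the soft-thresholding conversion also used in [15]. $\square$

## G Proof of Corollary 5

*Proof.* Apply Theorem 2 with $\mathcal J=\{1,\dots,p\}$, and bound $\mathsf C_\lambda$ by Lemma 2(a). In both cases $\|\delta^*\|_1=s$.

In (a), symmetry gives $\mathsf C=s\log\cosh(1/2)$, and $T=2$ is admissible.

In (b), $\mathsf C=s/8$. Take $\lambda=s^{-1/2}$ and $T=2+\sqrt s$, which is admissible because $2e^{-T^2/2}\le e^{-s/4}$. Then $\mathsf C_\lambda\ge s/8-\sqrt s/4$, $\lambda^3/T\ge1/(3s^2)$ and $T^2\le Ke^{\sqrt s}$, which gives the claim. $\square$
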